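\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\let\labelindent\relax
\usepackage[shortlabels]{enumitem}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Call}{\CC_{\mathrm{all}}}
\newcommand{\Cpsd}{\CC_{\mathrm{psd}}}
\newcommand{\Csad}{\CC_{\mathrm{sad}}}
\newcommand{\Cpos}{\CC_{+}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pa}{\operatorname{pa}}
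\newcommand{\until}[1]{\{1,\dots,#1\}}
\newcommand{\longthmtitle}[1]{\mbox{}\textit{(#1):}}
\newcommand{\oprocend}{\unskip\hfill$\bullet$}

\title{The Communication Cost of Global Stability\\
for Linear Equations with Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to one scalar signal, how much $n\ge2$ agents
must communicate to solve a $q\times q$ linear system whose matrix and
right-hand side are sums of private terms. We consider time-invariant
algorithms defined by continuous maps, possibly nonlinear and with
private states of any finite dimension, and we require global
asymptotic stability. For positive semidefinite private matrices,
exactly $nq$ signals are needed. The same number suffices to make the
solution the only equilibrium whenever the sum is invertible. We prove
that stability for all invertible sums requires at least $2nq-1$
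signals, and we give a 1-hop algorithm that uses $2nq$ over a star. At
least $4q-1$ signals must cross every cut of the network, and $4q$ per
edge suffice on a tree. The lower bounds persist for sufficiently
accurate approximate solutions of systems whose condition number is
bounded independently of~$q$. The cost remains at least $2nq-2$ if $q$
is even and the determinant is known to be positive, and at least
$(2n-1)q$ for symmetric matrices whose sum has at most one negative
eigenvalue.
\end{abstract}

\section{Introduction}

Many network algorithms contain an inner loop that solves
\begin{align}\label{eq:linear}
  Nv=b,\qquad N=\sum_{i=1}^nN_i,\quad b=\sum_{i=1}^nb_i,
\end{align}
where only agent $i$ knows the $q\times q$ matrix $N_i$ and the
vector~$b_i$. Such equations describe fused sensor estimates, Newton
directions, Lagrange multipliers, and linearized market equilibria.
Checking a candidate solution is cheap: one agent announces $v$ and the
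others announce $N_iv-b_i$, for a total of $nq$ numbers. If the
matrices are positive semidefinite, the same amount of communication
drives the agents to the solution. Otherwise, the usual remedy is to
descend on the squared residual. This calls for products with the
transposed matrices and doubles the number of signals. One might hope
that nonlinear feedback, adaptation, or a large private memory would
avoid this expense. We show that, for continuous time-invariant
dynamics that are globally stable, they save at most one signal.

\textit{Literature review:} Our starting point is the work of
Srivastava and Cort\'es~\cite{SC20}, which reduces the distributed
computation of the gradient of a smooth exact penalty function to
equations of the form~\eqref{eq:linear}. Unlike methods that rely on
definiteness, e.g.,~\cite{LT18}, their solver accepts arbitrary private
matrices. It converges exponentially and is input-to-state stable, but
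uses 2-hop information. A direct implementation exchanges four vectors
per agent, and the authors ask for 1-hop algorithms that find
least-squares solutions. Their later work~\cite{SC21} has a solver that
exchanges two vectors per agent and needs a prescribed initialization.
Distributed least-squares solvers for partitioned matrices appear
in~\cite{WZMC17,HM21}. Among lower bounds, \cite{SVL18} bounds the
number of states within a linear family of optimization algorithms,
and~\cite{LT93} shows that algebraic protocols which terminate after
finitely many steps need on the order of $q^2$ messages to compute an
entry of $(N_1+N_2)^{-1}$.

Measuring communication by dimension goes back to Hurwicz~\cite{LH77}
and Mount and Reiter~\cite{MR74}, who studied the messages needed to
verify an equilibrium. The informational requirements of reaching one
were studied in~\cite{SS78,MR83,SW85,JJ87}. This literature is the
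closest to our question. It shows, for smooth adjustment processes,
that a message space which suffices for verification may be too small
for local stability. Related obstructions are known for learning in
games~\cite{HMC03,TS23,SFJP26}. We are not aware of earlier work that
determines how many more signals stability requires
for~\eqref{eq:linear}.

We borrow several ideas. Recombining equilibria that share a message is
the basic device of~\cite{LH77,MR74}. The degree of a stable vector
field is classical~\cite{KZ84}, and a version with parameters appears
in~\cite{MK25}. We also use a form of Dold's index for parametrized
maps~\cite{AD74} and covering arguments from dimension
theory~\cite{HW41}. Our test equations exploit the Hessian of the
determinant at a singular matrix, as Mignon and Ressayre~\cite{MR04} do
in algebraic complexity.

\textit{Statement of contributions:} We consider time-invariant
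algorithms given by continuous maps, with private states of arbitrary
finite dimension. Our main contribution is a lower bound of $2nq-1$
signals for any such algorithm that solves~\eqref{eq:linear} in a
globally stable way for all invertible~$N$. The bound needs only
ultimately bounded trajectories and sufficiently accurate equilibria,
on a compact set of systems whose condition number is bounded in terms
of $n$ alone. Second, we show that the cost is not explained by the
unknown sign of $\det N$. It stays at least $2nq-2$ when $q$ is even
and $\det N>0$. We also prove the bound $(2n-1)q$ for symmetric data
with at most one negative eigenvalue in the sum, whereas positive
semidefinite data cost exactly~$nq$. Third, we give a 1-hop algorithm
that needs no initialization, finds least-squares solutions, and uses
$2nq$ signals over a star. Its ingredients are standard, and its role
is to show that the main bound is tight up to one signal. Finally, we
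extend the lower bound to cuts, to uniformly convergent linear
algorithms with prescribed initial states and no exponentially growing
modes, and to discrete time.

\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and presents two topological tools,
whose proofs are in the appendix.

\textit{Notation:} The symbol $\FF$ stands for $\real$ or $\cplx$, and
$\nu\in\{1,2\}$ is its real dimension. We write
$\DD=\{y\in\FF:|y|\le1\}$ and $\partial\DD=\{y\in\FF:|y|=1\}$. Norms
are Euclidean for vectors and spectral for matrices. The conjugate
transpose of $A$ is $A^*$, and $e_q$ is the last coordinate vector
of~$\FF^q$. Primes label a second copy of an object, and
$\delta a=a'-a$.

\textit{Dimension theory:} We often use the following fact. If $f$ is a
continuous map into a normed space and
$\Gamma=\Gamma_1\cup\dots\cup\Gamma_L$ is connected, then
\begin{align}\label{eq:chain}
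  \diam f(\Gamma)\le L\max_j\diam f(\Gamma_j).
\end{align}
Indeed, for $p_0\in\Gamma$, the values of $\|f-f(p_0)\|$ form an
interval that contains $0$ and is covered by $L$ sets of diameter at
most $\max_j\diam f(\Gamma_j)$.

\begin{lemma}\longthmtitle{Removing zeros}\label{lem:dim}
Let $Y$ be a compact subset of a metric space $Z$, and let
$m:Y\to\real^K$ and $\alpha:Z\to\real^k$ be continuous, with $K<k$.
Assume $\diam\alpha(\Gamma)<1/3$ for every connected $\Gamma\subset Y$
on which $m$ is constant. Then there is a continuous
$\tilde\alpha:Z\to\real^k$ that has no zero in $Y$ and satisfies
$\|\tilde\alpha-\alpha\|\le1/2$ on~$Z$.
\end{lemma}

\textit{Index of a parametrized map:} Let $P$ be a compact metric
space, $\Omega\subset P\times\real^M$ an open set, and
$\Psi:\Omega\to\real^M$ a continuous map with compact zero set. Choose
a continuous $\chi:\Omega\to[0,1]$ with compact support that is
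positive on the zero set. Give $\Psi/\chi$ the value $\infty$ where
$\chi=0$ and outside~$\Omega$. This defines a continuous family,
indexed by $P$, of self-maps of $S^M=\real^M\cup\{\infty\}$ that
fix~$\infty$. The \emph{index} of $\Psi$ is the homotopy class of this
family, cf.~\cite{AD74}. It does not depend on $\chi$, because the
admissible $\chi$ form a convex set. Consequently:
\begin{enumerate}[({I}1)]
\item the index does not change if $\Omega$ is replaced by a smaller
  open set that contains all zeros;
\item it does not change along a homotopy whose zeros stay in a compact
  subset of $\Omega$;
\item if $\Psi(y,z)=A_yz$ with $A_y$ invertible and
  $P\times\{0\}\subset\Omega$, the index is the class of the family
  $A_y$, as one sees by deforming $\chi$ linearly to~$1$.
\end{enumerate}

\begin{lemma}\longthmtitle{An index that does not extend}\label{lem:index}
Let $M\ge3$ and $P=\DD$. The restriction of $\Psi$ to parameters in
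$\partial\DD$ cannot have the same index as the family
$(u,\beta)\mapsto(u,\beta/y)$, $y\in\partial\DD$, of linear maps of
$\real^{M-\nu}\times\FF$.
\end{lemma}

\section{Problem Statement}\label{sec:problem}

Consider $n\ge2$ agents and $q\ge1$. Agent $i$ holds the data
$\theta_i=(N_i,b_i)$ and a private state $\xi_i\in\real^{D_i}$, where
$D_i\ge1$ is arbitrary. The agents communicate through real scalar
signals $m=(m_1,\dots,m_K)$, and signal $\ell$ is sent by agent
$j(\ell)$. An \emph{algorithm with $K$ signals} is a system
\begin{subequations}\label{eq:model}
\begin{align}
  m_\ell&=H_\ell(\theta_{j(\ell)},\xi_{j(\ell)},m_1,\dots,m_{\ell-1}),
  \label{eq:signal}\\
  \dot\xi_i&=F_i(\theta_i,\xi_i,m),\label{eq:state}\\
  v_i&=O_i(\theta_i,\xi_i,m),\label{eq:output}
\end{align}
\end{subequations}
whose maps are everywhere defined and continuous. The output $v_i$ is
the estimate of the solution held by agent~$i$. Signals may depend on
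earlier signals, so multi-hop relaying is included. A signal counts
once, however many agents use it. Lower bounds on $K$ therefore hold
over every communication graph.

Eliminating the signals gives $\dot\xi=F(\theta,\xi)$ on $\real^D$,
with $D=\sum_iD_i$. We call $(\theta,\xi)$ an \emph{equilibrium} if
$F(\theta,\xi)=0$. A \emph{hybrid} of $(\theta,\xi)$ and
$(\theta',\xi')$ is obtained by choosing, for each $i$, either
$(\theta_i,\xi_i)$ or $(\theta_i',\xi_i')$.

\begin{lemma}\longthmtitle{Hybrids of equilibria}\label{lem:hybrid}
If two equilibria have the same signals $m$, then each of their hybrids
is an equilibrium with signals $m$, in which every agent retains its
output.
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:signal} and induction on $\ell$, the hybrid has
signals~$m$. The arguments of each $F_i$ and $O_i$ are then those of
one of the two equilibria.
\end{IEEEproof}

Let $\CC$ be a set of data with invertible $N$. In both definitions
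below, we require that, for $\theta\in\CC$, each initial state
generates a unique solution, defined for all $t\ge0$. An algorithm is
an \emph{exact solver} on $\CC$ if, for each $\theta\in\CC$, it has a
globally asymptotically stable equilibrium at which $v_i=N^{-1}b$ for
all~$i$. Our main lower bound applies to a weaker notion. For compact
$\CC$ and $\eta\ge0$, an algorithm is an \emph{$\eta$-solver} on $\CC$
if
\begin{enumerate}[({S}1)]
\item there is $R_0$ such that $\limsup_{t\to\infty}\|\xi(t)\|<R_0$ for
  all $\theta\in\CC$ and all initial states;
\item at each equilibrium with $\theta\in\CC$, one has
  $\|v_i-N^{-1}b\|\le\eta$ for all~$i$.
\end{enumerate}
An $\eta$-solver may have many equilibria, unstable equilibria, or
limit cycles. We use (S1) only through the next result, which is proved
in the appendix by the classical flow homotopy~\cite{KZ84,MK25}.

\begin{lemma}\longthmtitle{Consequences of boundedness}\label{lem:stable}
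\begin{enumerate}[(a)]
\item Under (S1), there is $R$ such that all equilibria with
  $\theta\in\CC$ satisfy $\|\xi\|<R$, and there is a homotopy
  $h_t:\CC\times\real^D\to\real^D$ from $-F$ to
  $(\theta,\xi)\mapsto\xi$ with no zero on $\|\xi\|=R$.
\item An exact solver on $\CC$ is a $0$-solver on each compact subset
  of $\CC$, and its equilibrium depends continuously on
  $\theta\in\CC$.
\end{enumerate}
\end{lemma}

We study the following classes of real data:
\begin{itemize}
\item $\Call$: $N$ is invertible;
\item $\Cpos$: $\det N>0$;
\item $\Csad$: each $N_i$ is symmetric, and $N$ is invertible with at
  most one negative eigenvalue;
\item $\Cpsd$: each $N_i$ is symmetric positive semidefinite, and $N$
  is invertible.
\end{itemize}
On $\Cpsd$ the agents minimize $\sum_i(\frac12v^*N_iv-b_i^*v)$. On
$\Csad$ they seek its stationary point, which may be a saddle of index
one. For each class $\CC$, let $\CC(\kappa)$ be the compact subset on
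which $\|N^{-1}\|$ and all $\|N_i\|$ and $\|b_i\|$ are at
most~$\kappa$. Our goal is to find the least number $K_*(\CC)$ of
signals of an exact solver on~$\CC$.

\begin{theorem}\longthmtitle{Communication cost of stability}\label{thm:main}
For all $n\ge2$ and $q\ge1$, one has $K_*(\Cpsd)=nq$ and
\begin{align*}
  2nq-1&\le K_*(\Call)\le2nq,\\
  2nq-2&\le K_*(\Cpos)\le2nq\quad\text{if $q$ is even},\\
  (2n-1)q&\le K_*(\Csad)\le2nq.
\end{align*}
Moreover, there are $\kappa=\kappa(n)$ and $\eta=\eta(n,q)>0$ such that
the three displayed lower bounds hold for all $\eta$-solvers on
$\Call(\kappa)$, $\Cpos(\kappa)$, and $\Csad(\kappa)$, respectively.
\end{theorem}

Section~\ref{sec:upper} proves the upper bounds and the claim about
$\Cpsd$. Sections~\ref{sec:test} and~\ref{sec:lower} prove the
remaining lower bounds.

\section{A 1-Hop Solver for Arbitrary Matrices}\label{sec:upper}

Take a spanning tree of the communication graph, rooted at agent~$1$,
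and let $\pa(i)$ be the parent of $i\ne1$. Each agent keeps a vector
$z_i$, and each $i\ne1$ also keeps vectors $w_i$ and $u_i$ of the same
size. With $s_1=0$ and $s_i=w_i+u_i$ for $i\ne1$, consider
\begin{subequations}\label{eq:algo}
\begin{align}
  \dot z_i&=f_i-E_iz_i-s_i+\sum_{j:\,\pa(j)=i}s_j,\\
  \dot w_i&=z_i-z_{\pa(i)},\\
  \dot u_i&=z_i-z_{\pa(i)}-u_i.
\end{align}
\end{subequations}
This is a filtered proportional-integral coupling in the spirit
of~\cite{WE10}. Each agent sends $z_i$ to its children and $s_i$ to its
parent. The \emph{direct} version has $z_i=v_i$, $E_i=N_i$, and
$f_i=b_i$. The \emph{doubled} version has
\begin{align*}
  z_i=\begin{bmatrix}v_i\\\lambda_i\end{bmatrix},\quad
  E_i=\begin{bmatrix}0&N_i^*\\-N_i&I\end{bmatrix},\quad
  f_i=\begin{bmatrix}0\\-b_i\end{bmatrix}.
\end{align*}

\begin{proposition}\longthmtitle{Convergence of~\eqref{eq:algo}}\label{prop:upper}
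For arbitrary real data and initial states, the outputs of the doubled
version converge exponentially to a common least-squares solution
of~\eqref{eq:linear}. The doubled version is an exact solver on
$\Call$, and the direct version is an exact solver on~$\Cpsd$.
\end{proposition}
\begin{IEEEproof}
A state is an equilibrium if and only if all $u_i$ vanish, all $z_i$
equal some $z$ with $\sum_i(f_i-E_iz)=0$, and each $w_i$ is the sum of
$f_j-E_jz$ over the subtree rooted at~$i$. In the direct version, the
condition on $z$ is~\eqref{eq:linear}. In the doubled version, it reads
$n\lambda=Nv-b$ and $N^*\lambda=0$. These equations are solvable and
characterize the least-squares solutions. In both versions the
equilibrium is unique if $N$ is invertible.

After subtracting an equilibrium, we may assume $f_i=0$. Let $V$ be
half the squared norm of the full state. The coupling terms cancel in
its derivative, leaving
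\begin{align*}
  \dot V=-\sum_iz_i^*E_iz_i-\sum_{i\ne1}\|u_i\|^2\le0.
\end{align*}
Thus the spectrum lies in the closed left half-plane, and eigenvalues
on the imaginary axis are semisimple. A nonzero imaginary eigenvalue
would give a nonzero sinusoidal solution, along which $\dot V=0$. Then
$u_i=0$, all $z_i$ equal some $z$, and each $w_i$ is constant, hence
zero. So $\dot z=-E_iz$ and $z^*E_iz=0$. In the direct version on
$\Cpsd$, this gives $\dot z=0$. In the doubled version, it gives
$\lambda=0$ and then $\dot v=0$. Either way the solution is zero, a
contradiction. Hence all trajectories converge exponentially to
equilibria, and the system matrix is Hurwitz when the equilibrium is
unique.
\end{IEEEproof}

Over a star centered at agent~$1$, the signals are $z_1,s_2,\dots,s_n$.
Therefore $K_*(\Call)\le2nq$ and $K_*(\Cpsd)\le nq$, which gives all
upper bounds in Theorem~\ref{thm:main}. The next argument follows the
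pattern of~\cite{LH77,MR74}.

\begin{proposition}\longthmtitle{Semidefinite data}\label{prop:psd}
$K_*(\Cpsd)=nq$.
\end{proposition}
\begin{IEEEproof}
Take an exact solver and fix $N_i=I/n$. By Lemma~\ref{lem:stable}(b),
the equilibrium signals are a continuous function of
$(b_1,\dots,b_n)\in\real^{nq}$. Suppose two tuples give the same
signals, and form the hybrid in which only agent $i$ is primed. The
outputs of the other agents do not change, so $b_i'=b_i$. The function
is thus injective, and invariance of domain gives $K\ge nq$.
\end{IEEEproof}

\begin{remark}\longthmtitle{The role of stability}
For every $\theta\in\Call$, the direct version has a unique
equilibrium, and its outputs there are correct. It fails only because
this equilibrium may be unstable. No argument based solely on the
correctness of equilibria can therefore give a bound above~$nq$.
\oprocend
\end{remark}

\section{A Family of Test Equations}\label{sec:test}

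Here we construct the data used in the lower bound. We work over $\FF$,
since the complex case will yield the result for $\Cpos$. From now on,
$C,C_0,C_1,C_2$ denote positive constants that depend only on $n$, and
$C$ may change from line to line.

Consider matrices of the form
\begin{align}\label{eq:block}
  N_i=\begin{bmatrix}\frac1nI_{q-1}&a_i\\c_i^*&d_i\end{bmatrix},\qquad
  N=\begin{bmatrix}I_{q-1}&a\\c^*&d\end{bmatrix},
\end{align}
where $a,c,d$ are the sums of the $a_i,c_i,d_i$. Then $\det N=d-c^*a$
and, when this is nonzero,
\begin{align}\label{eq:inverse}
  N^{-1}=\begin{bmatrix}I_{q-1}&0\\0&0\end{bmatrix}
  +\frac1{\det N}\begin{bmatrix}-a\\1\end{bmatrix}
  \begin{bmatrix}-c\\1\end{bmatrix}^*.
\end{align}
We use two families, each with a free parameter~$\sigma$.
\begin{itemize}
\item In the \emph{general family},
  $\sigma=(a_1,\dots,a_n,d_2,\dots,d_n)$ lies in $\FF^{nq-1}$, and
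  $c_i=a/(n-1)-a_i$.
\item In the \emph{symmetric family}, $\FF=\real$,
  $\sigma=(a_2,\dots,a_n,d_2,\dots,d_n)$ lies in $\real^{(n-1)q}$,
  $a_1=-\sum_{i\ge2}a_i$, and $c_i=a_i$.
\end{itemize}
In both, we take $y\in\DD$ and set $d_1=y+c^*a-\sum_{i\ge2}d_i$, so
that $\det N=y$. Given $x,r_2,\dots,r_n\in\FF^q$ and $\beta\in\FF$, let
\begin{align}\label{eq:rhs}
  b_i=N_ix+r_i,\qquad r_1=\beta e_q-\sum_{i\ge2}r_i.
\end{align}
Then $b=Nx+\beta e_q$, and~\eqref{eq:inverse} gives
\begin{align}\label{eq:pole}
  e_q^*(N^{-1}b-x)=\beta/y\qquad\text{for }y\ne0.
\end{align}
We regard $\alpha=(\sigma,x,r_2,\dots,r_n)$ as a point of $\real^k$ and
restrict it to $\|\alpha\|\le1$. Here
\begin{align}\label{eq:k}
  k=\begin{cases}\nu(2nq-1)&\text{in the general family},\\
  (2n-1)q&\text{in the symmetric family}.\end{cases}
\end{align}
The data are now a continuous function of $(y,\alpha,\beta)$. The
choice of the $c_i$ serves the following purpose.

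\begin{lemma}\longthmtitle{Distant matrices have an invertible hybrid}\label{lem:fool}
Take two members of the same family and $t\in(0,1]$. If all their
hybrids satisfy $|\det N|\le t$, then
$\max_i\|\delta N_i\|\le C\sqrt t$.
\end{lemma}
\begin{IEEEproof}
For $S\subset\until n$, the hybrid in which the agents of $S$ are
primed has determinant
\begin{align*}
  \phi(S)=d+\sum_{i\in S}\delta d_i-
  \Big(c+\sum_{i\in S}\delta c_i\Big)^{\!*}
  \Big(a+\sum_{i\in S}\delta a_i\Big).
\end{align*}
The constant and linear terms cancel in
\begin{multline*}
  \phi(\until n)-\sum_i\phi(\{i\})+(n-1)\phi(\emptyset)\\
  =\sum_i\delta c_i^*\delta a_i-\delta c^*\delta a.
\end{multline*}
In the general family, $\delta c=\delta a/(n-1)$ and the right-hand
side equals $-\sum_i\|\delta a_i\|^2$. In the symmetric family,
$\delta a=0$ and it equals $\sum_i\|\delta a_i\|^2$. Hence
$\sum_i\|\delta a_i\|^2\le2nt$, and so $\|\delta c_i\|\le C\sqrt t$.
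Finally,
\begin{align*}
  \delta d_i=\phi(\{i\})-\phi(\emptyset)+c^*\delta a_i
  +\delta c_i^*(a+\delta a_i)
\end{align*}
gives $|\delta d_i|\le C\sqrt t$.
\end{IEEEproof}

\begin{lemma}\longthmtitle{One coordinate bounds the solution}\label{lem:bound}
There is $B=B(n)\ge2$ with the following property. Let each agent take
its data from some member of the family, not necessarily the same one,
and let $\beta$ be the parameter of the member used by agent~$1$. If
$Nz=b$ and $|e_q^*z|\le2$, then $\|z\|\le C$ and $|\beta|\le B-1$.
\end{lemma}
\begin{IEEEproof}
The matrix $N$ has the form~\eqref{eq:block}, and $\|N\|$ and
$\|b-\beta e_q\|$ are at most~$C$. The first $q-1$ rows of $Nz=b$ bound
the first $q-1$ coordinates of $z$ in norm. The last row then
bounds~$\beta$.
\end{IEEEproof}

We henceforth restrict $\beta$ to $|\beta|\le B$. Let $\TT_i$ be the
compact set of values taken by $\theta_i$, and let
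$\TT=\TT_1\times\dots\times\TT_n$. On $\TT$, all $\|N_i\|$ and
$\|b_i\|$ are at most $C$, and
\begin{align}\label{eq:lip}
  |\det N'-\det N|\le C_0\max_i\|\delta N_i\|.
\end{align}
For $\epsilon\in(0,1/2]$, define the compact set
\begin{align*}
  \KK_\epsilon=\{\theta\in\TT:|\det N|\ge\epsilon\}.
\end{align*}
By~\eqref{eq:inverse}, $\|N^{-1}\|\le C/\epsilon$ on $\KK_\epsilon$.

\section{Lower Bound on the Number of Signals}\label{sec:lower}

This section establishes the following result and deduces
Theorem~\ref{thm:main} from it.

\begin{theorem}\longthmtitle{Lower bound on the test equations}\label{thm:lower}
For each of the families above, there are $\epsilon=\epsilon(n)>0$ and
$\eta=\eta(n,q)>0$ such that every $\eta$-solver on $\KK_\epsilon$ has
$K\ge k$ signals, with $k$ as in~\eqref{eq:k}.
\end{theorem}

The idea is to follow the equilibria as the determinant $y$ moves from
$\partial\DD$ into $\DD$. We single out a compact set $\A$ of
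equilibria that are controlled by well-conditioned data. Inside $\A$,
the signals and the matrices nearly determine $x$ and the $r_i$.
Outside $\A$, the signals nearly determine the matrices. Just outside
$\A$ both effects are present, so the signals nearly determine all $k$
coordinates of~$\alpha$. With fewer than $k$ signals, this would allow
us to cut the set of equilibria there, which the pole
in~\eqref{eq:pole} forbids.

\subsection{Anchored equilibria}

Fix an $\eta$-solver on $\KK_\epsilon$, with $\epsilon\le1/2$ and
$\eta\le1$ to be chosen. Apart from continuity of the maps
in~\eqref{eq:model}, nothing is assumed for data outside
$\KK_\epsilon$. Let $Z$ be the set of points $p=(y,\alpha,\xi,\beta)$
with $y\in\DD$, $\|\alpha\|\le1$, $\xi\in\real^D$, and $|\beta|\le B$.
The data, the signals, the outputs, and $F$ are continuous functions
on~$Z$. Define
\begin{align*}
  g=e_q^*(v_1-x),\qquad X=\{p\in Z:F=0,\ g=0\}.
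\end{align*}
A \emph{witness} is an equilibrium $(\theta,\xi)$ with
\begin{align*}
  \theta\in\TT,\qquad|\det N|\ge2\epsilon,\qquad|e_q^*v_1|\le1.
\end{align*}
It \emph{anchors agent $i$ at} $p\in X$ if it has the same signals and
the same pair $(\theta_i,\xi_i)$ as~$p$. Let $\A$ be the set of
$p\in X$ at which every agent is anchored. Different agents may use
different witnesses.

\begin{lemma}\longthmtitle{Basic properties of $\A$}\label{lem:A}
The set $\A$ is compact and contains every $p\in X$ with $|y|=1$. On
$\A$, one has $|\beta|\le B-1$ and $\|v_i\|\le C$ for all~$i$.
\end{lemma}
\begin{IEEEproof}
The witnesses form a compact set by Lemma~\ref{lem:stable}(a). Hence
$\A$ is closed, and each $\xi_i$ is bounded on it. A point of $X$ with
$|y|=1$ is its own witness. By (S2), the solution $z=N^{-1}b$ of a
witness satisfies $|e_q^*z|\le2$. Lemma~\ref{lem:bound}, applied to a
witness for agent~$1$, gives the bound on~$\beta$. It also bounds the
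solution of every witness, and hence its outputs. The output of agent
$i$ at $p$ equals its output at the witness that anchors it.
\end{IEEEproof}

For $\Gamma\subset X$, let $\Delta(\Gamma)$ be the supremum of
$\max_i\|\delta N_i\|$ over pairs $p,p'\in\Gamma$.

\begin{lemma}\longthmtitle{Signals outside $\A$}\label{lem:out}
If $\Gamma\subset X\setminus\A$ is connected and $m$ is constant on
$\Gamma$, then $\Delta(\Gamma)\le C_1\sqrt\epsilon$.
\end{lemma}
\begin{IEEEproof}
Let $\Gamma_i$ be the set of points of $\Gamma$ at which agent $i$ is
not anchored. These $n$ sets cover $\Gamma$. Take $p,p'\in\Gamma_i$. By
Lemma~\ref{lem:hybrid}, each of their hybrids is an equilibrium with
data in $\TT$ and the same signals. It satisfies $|e_q^*v_1|\le1$,
because $g$ vanishes at $p$ and~$p'$. If it had $|\det N|\ge2\epsilon$,
it would anchor agent $i$ at $p$ or at~$p'$. So all hybrids have
$|\det N|<2\epsilon$, and Lemma~\ref{lem:fool} gives
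$\Delta(\Gamma_i)\le C\sqrt\epsilon$. Now apply~\eqref{eq:chain}.
\end{IEEEproof}

\begin{lemma}\longthmtitle{Signals inside $\A$}\label{lem:in}
There is $L=L(n,q,\epsilon)$ such that, if $\Gamma\subset\A$ is
connected and $m$ is constant on $\Gamma$, then
\begin{align*}
  \diam\alpha(\Gamma)\le C_2\big(\Delta(\Gamma)+L\eta\big).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Choose $L$ so that, for each $i$, the matrices $N_i$ occurring in
$\TT_i$ can be covered by $L$ sets of diameter at most $\epsilon/C_0$.
Define $J_i=(v_i,\,b_i-N_iv_i)$.

First let $p,p'\in\Gamma$ satisfy $\|\delta N_i\|\le\epsilon/C_0$. Take
a witness $\omega$ that anchors agent $i$ at~$p$. Let $\omega'$ be
obtained from $\omega$ by giving agent $i$ its data and state at~$p'$.
By Lemma~\ref{lem:hybrid} and~\eqref{eq:lip}, $\omega'$ is an
equilibrium with data in $\KK_\epsilon$. Let $z$ and $z'$ solve the
linear systems of $\omega$ and~$\omega'$. Any agent $j\ne i$ has the
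same output in both, so (S2) yields
\begin{align*}
  \|z'-z\|\le2\eta,\quad\|v_i-z\|\le\eta,\quad\|v_i'-z'\|\le\eta.
\end{align*}
Let $\hat N$ be the sum of the matrices of the agents $j\ne i$
in~$\omega$. Subtracting the two linear systems gives
\begin{align*}
  (b_i'-N_i'z')-(b_i-N_iz)=\hat N(z'-z).
\end{align*}
Thus $\|\delta J_i\|\le C\eta$. By~\eqref{eq:chain}, it follows that
$\diam J_i(\Gamma)\le CL\eta$.

Now let $p,p'\in\Gamma$ be arbitrary, and put
$\tau=\Delta(\Gamma)+L\eta$. By~\eqref{eq:rhs}, the second component of
$J_i$ is $N_i(x-v_i)+r_i$, and its increment is
\begin{align*}
  N_i\,\delta x+\delta r_i-N_i\,\delta v_i+\delta N_i\,(x'-v_i').
\end{align*}
Since $\|x'-v_i'\|\le C$ by Lemma~\ref{lem:A}, we obtain
\begin{align}\label{eq:incr}
  \|N_i\,\delta x+\delta r_i\|\le C\tau\qquad\text{for all }i.
\end{align}
Summing over $i$ gives $\|N\,\delta x+\delta\beta\,e_q\|\le C\tau$.
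Since $g=0$, we also have $|e_q^*\delta x|=|e_q^*\delta v_1|\le C\tau$.
The first $q-1$ rows of $N$ in~\eqref{eq:block} now give
$\|\delta x\|\le C\tau$, and~\eqref{eq:incr} gives
$\|\delta r_i\|\le C\tau$. Finally, $\sigma$ consists of parts of the
last columns of the $N_i$, so $\|\delta\sigma\|\le C\Delta(\Gamma)$.
\end{IEEEproof}

The constants $C_1$ and $C_2$ do not depend on~$\epsilon$. We can
therefore fix $\epsilon=\epsilon(n)\in(0,1/2]$ and then
$\eta=\eta(n,q)\in(0,1]$, independently of the algorithm, so that
\begin{align}\label{eq:choice}
  C_1C_2\sqrt\epsilon\le\tfrac18,\qquad C_2L\eta\le\tfrac18.
\end{align}

\begin{proposition}\longthmtitle{Signals just outside $\A$}\label{prop:layer}
Assume $\A\ne\emptyset$. There is $\rho\in(0,1)$ such that the compact
set
\begin{align*}
  Y_\rho=\{p\in X:\dist(p,\A)=\rho\}
\end{align*}
has the following property: $\diam\alpha(\Gamma)<1/3$ for every
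connected $\Gamma\subset Y_\rho$ on which $m$ is constant.
\end{proposition}
\begin{IEEEproof}
Otherwise, for each $j\ge2$ there is a connected
$\Gamma_j\subset Y_{1/j}$ on which $m$ is constant and
$\diam\alpha(\Gamma_j)\ge1/3$. Taking closures, we may assume that the
$\Gamma_j$ are compact. They lie in a common compact set, so a
subsequence converges in the Hausdorff metric to a compact connected
set $\Gamma\subset\A$. By continuity, $m$ is constant on $\Gamma$ and
$\diam\alpha(\Gamma)\ge1/3$. Lemma~\ref{lem:out} applies to each
$\Gamma_j$, so $\Delta(\Gamma)\le C_1\sqrt\epsilon$. But then
Lemma~\ref{lem:in} and~\eqref{eq:choice} give
$\diam\alpha(\Gamma)\le1/4$, a contradiction.
\end{IEEEproof}

\subsection{The index argument}

We treat $y$ as a parameter and $(\alpha,\xi,\beta)$ as a point of
$\real^M$, where $M=k+D+\nu\ge3$. With $R$ from
Lemma~\ref{lem:stable}(a), let $\Omega_\partial$ be the open subset of
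$\partial\DD\times\real^M$ on which $\|\alpha\|<1$, $\|\xi\|<R$, and
$|\beta|<B$.

\begin{proposition}\longthmtitle{Index for $|\det N|=1$}\label{prop:boundary}
Let $\tilde\alpha:Z\to\real^k$ be continuous, with
$\|\tilde\alpha-\alpha\|\le1/2$, and let $\Psi=(\tilde\alpha,-F,g)$.
All zeros of $\Psi$ with $|y|=1$ lie in $\Omega_\partial$. On
$\Omega_\partial$, the map $\Psi$ has the index of
$(\alpha,\xi,\beta)\mapsto(\alpha,\xi,\beta/y)$.
\end{proposition}
\begin{IEEEproof}
If $|y|=1$, the data lie in $\KK_\epsilon$. If also $F=0$, then
Lemma~\ref{lem:stable}(a), (S2), and~\eqref{eq:pole} give
\begin{align}\label{eq:close}
  \|\xi\|<R,\qquad|g-\beta/y|\le1.
\end{align}
We deform $\Psi$ in two steps. First, move $\tilde\alpha$ to $\alpha$
and $g$ to $\beta/y$ along straight lines. By~\eqref{eq:close}, each
zero along this homotopy has $\|\alpha\|\le1/2$, $\|\xi\|<R$, and
$|\beta|\le1<B$. In particular, the first claim holds. Second, deform
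$(\alpha,-F,\beta/y)$ to $(\alpha,\xi,\beta/y)$ using the homotopy
$h_t$ of Lemma~\ref{lem:stable}(a). Each zero now has $\alpha=0$,
$\beta=0$, and $\|\xi\|\ne R$. Neither homotopy vanishes on the
boundary of the bounded set $\Omega_\partial$, so (I2) applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
We first check that $\A\ne\emptyset$. A map without zeros has the same
index as a nonzero constant map, which extends over~$\DD$. By
Proposition~\ref{prop:boundary} and Lemma~\ref{lem:index},
$(\alpha,-F,g)$ therefore has a zero with $|y|=1$. This zero lies
in~$\A$.

Suppose $K<k$, and take $\rho$ from Proposition~\ref{prop:layer}.
Lemma~\ref{lem:dim} provides a continuous $\tilde\alpha$ with
$\|\tilde\alpha-\alpha\|\le1/2$ that has no zero in $Y_\rho$. Consider
$\Psi=(\tilde\alpha,-F,g)$ on
\begin{align*}
  \Omega=\{p\in Z:\|\alpha\|<1,\ |\beta|<B,\ \dist(p,\A)<\rho\},
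\end{align*}
which is open in $\DD\times\real^M$. Let $p$ be a zero of $\Psi$ in the
compact set $\{p\in Z:\dist(p,\A)\le\rho\}$. Then $\|\alpha\|\le1/2$,
and $|\beta|\le B-1+\rho<B$ by Lemma~\ref{lem:A}. Also $p\in X$ and
$p\notin Y_\rho$, so $\dist(p,\A)<\rho$. Hence $p\in\Omega$. This shows
that the zero set of $\Psi$ in $\Omega$ is compact, so $\Psi$ has an
index over~$\DD$.

Every zero of $\Psi$ in $Z$ with $|y|=1$ belongs to $\A$, and hence to
both $\Omega$ and $\Omega_\partial$. By (I1) and
Proposition~\ref{prop:boundary}, the restriction of $\Psi|_\Omega$ to
$\partial\DD$ has the index of $(\alpha,\xi,\beta/y)$. This contradicts
Lemma~\ref{lem:index}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By Section~\ref{sec:upper} and Lemma~\ref{lem:stable}(b), only the
claims about $\eta$-solvers remain. Take $\kappa=C/\epsilon$, with $C$
large enough. For the general family over $\real$, we have
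$\KK_\epsilon\subset\Call(\kappa)$, so $K\ge2nq-1$. For the symmetric
family, every $N_i$ is symmetric and $N$ has leading block $I_{q-1}$.
Thus $\KK_\epsilon\subset\Csad(\kappa)$ and $K\ge(2n-1)q$.

For even $q$, use the general family over $\cplx$ with matrices of size
$q/2$. Viewing a complex matrix as a real matrix of twice the size
preserves sums, inverses, and norms, and turns the determinant into its
squared modulus. An $\eta$-solver on $\Cpos(\kappa)$ thus gives an
$\eta$-solver on $\KK_\epsilon$ with the same signals, and
$K\ge2(nq-1)$. To conclude, take the largest $\kappa$ and the smallest
$\eta$ among the three cases.
\end{IEEEproof}

\begin{remark}\longthmtitle{Tightness}
For $q=1$, the bound $2nq-1$ is attained. Agents $2,\dots,n$ send their
data, and agent~$1$ runs $\dot v=-N(Nv-b)$ and sends~$v$. For $q\ge2$,
we do not know which of the two possible values $K_*(\Call)$ takes.
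\oprocend
\end{remark}

\section{Cuts, Initialization, and Discrete Time}\label{sec:ext}

We now draw three consequences, with $\kappa$ and $\eta$ as in
Theorem~\ref{thm:main}. A \emph{cut} is a partition of the agents into
two nonempty sets. A signal \emph{crosses} the cut if it is used by an
agent on the side opposite to its sender.

\begin{corollary}\longthmtitle{Signals across a cut}\label{cor:cut}
For every exact solver on $\Call$, and more generally for every
$\eta(2,q)$-solver on $\Call(\kappa(2))$, at least $4q-1$ signals cross
each cut.
\end{corollary}
\begin{IEEEproof}
Choose one agent on each side and give zero data to all others. A
signal that does not cross the cut is a continuous function of the data
and states on its own side and of earlier crossing signals. Eliminate
these signals and regard each side as one agent. Then apply
Theorem~\ref{thm:main} with $n=2$.
\end{IEEEproof}

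If the communication graph is a tree, each edge defines a cut, and the
doubled version of~\eqref{eq:algo} sends $4q$ signals across it. That
algorithm is thus within one signal of optimal on all edges at once.

Linear algorithms often have conserved quantities or rely on a
particular initial state, so that (S1) fails. This is the case for
solvers in~\cite{SC20,SC21}. The tolerance in Theorem~\ref{thm:main}
lets us treat such algorithms.

\begin{corollary}\longthmtitle{Linear algorithms with initialization}\label{cor:linear}
Let the maps in~\eqref{eq:model} be affine in the states and signals,
and let agent $i$ start at $\xi_i^0(\theta_i)$, with $\xi_i^0$
continuous. Assume that, for $\theta\in\Call(\kappa)$, the system
matrix has no eigenvalue with positive real part, and that all outputs
converge to $N^{-1}b$ uniformly on $\Call(\kappa)$. Then $K\ge2nq-1$.
\end{corollary}
\begin{IEEEproof}
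For $\gamma>0$, add the term $-\gamma(\xi_i-\xi_i^0(\theta_i))$
to~\eqref{eq:state}. This uses no new signal and makes the system
matrix Hurwitz. Taking Laplace transforms shows that the new
equilibrium is $\gamma\int_0^\infty e^{-\gamma t}\xi(t)\,dt$, where
$\xi(t)$ is the original trajectory. It is continuous in $\theta$, so
(S1) holds. The outputs at this equilibrium are
$\gamma\int_0^\infty e^{-\gamma t}v_i(t)\,dt$. The $v_i(t)$ converge
uniformly and are uniformly bounded on bounded time intervals. Hence
these averages tend to $N^{-1}b$ uniformly as $\gamma\to0$, and for
small $\gamma$ the modified algorithm is an $\eta$-solver.
\end{IEEEproof}

For discrete time, we use the following known congruence,
see~\cite{AD83}. If $s$ is prime and a fixed point of a continuous map
$\Phi:\real^D\to\real^D$ is isolated among the fixed points of
$\Phi^s$, then its fixed point indices for $\Phi$ and $\Phi^s$ agree
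modulo~$s$.

\begin{corollary}\longthmtitle{Discrete-time algorithms}\label{cor:discrete}
Replace~\eqref{eq:state} by $\xi_i^+=\xi_i+F_i(\theta_i,\xi_i,m)$.
Assume that, for each $\theta\in\Call(\kappa)$, there is a globally
asymptotically stable fixed point whose outputs are within $\eta$ of
$N^{-1}b$. Then $K\ge2nq-1$.
\end{corollary}
\begin{IEEEproof}
We used (S1) only for the bound $R$ on the equilibria and for the
second homotopy in Proposition~\ref{prop:boundary}. Fix $\theta$ and
let $\Phi$ be the iteration map. For every large prime $s$, the map
$\Phi^s$ has the same unique fixed point and sends a closed ball around
it into its interior. Its index is therefore one. By the congruence,
$\Phi$ has index one, i.e., $-F(\theta,\cdot)$ has degree one. The
proof of Lemma~\ref{lem:stable}(b) then gives a uniform bound~$R$.

For $\FF=\real$, the parameters $(y,\alpha,\beta)$ with $|y|=1$ form
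two contractible sets. On each, contract the parameters to a point and
apply Hopf's degree theorem. This deforms $-F$ to $\xi$ on the sphere
$\|\xi\|=R$ without zeros. Tietze's theorem extends the deformation to
a homotopy from $-F$ to $\xi$ on the ball, as needed.
\end{IEEEproof}

Since $\Call(\kappa)$ is compact, an Euler discretization of the
doubled version of~\eqref{eq:algo} with a small stepsize meets these
hypotheses with $2nq$ signals. The corollary also applies to a
periodically time-varying iteration whose period map meets its
hypotheses, because~\eqref{eq:signal} lets us view a period as one
step. Such an iteration sends at least $2nq-1$ scalars per period.

\begin{remark}\longthmtitle{Scope of the lower bounds}
Our bounds count real signals, not bits. They do not cover
discontinuous or randomized algorithms. They also do not cover
nonlinear algorithms that have unbounded sets of equilibria, or
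incorrect equilibria that are avoided by a suitable or generic
initialization. The tolerance $\eta$ depends on $q$, although $\kappa$
does not. \oprocend
\end{remark}

\section{Conclusions}

We have determined, up to one signal, the communication that
continuous, time-invariant, globally stable dynamics need to solve all
invertible linear equations with separable data. The answer is $2nq-1$
or $2nq$, compared with $nq$ for positive semidefinite data. In this
model, passing to the normal equations is therefore essentially
optimal, whatever memory and nonlinearity the agents use. The
multiplier equations behind the penalty method of~\cite{SC20} have
positive semidefinite terms, so at a fixed network state they can be
solved by the cheaper direct version of~\eqref{eq:algo}. Open questions
include the last signal for $q\ge2$, the exact cost for symmetric data,
and whether the tolerance can be taken independent of~$q$.

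\appendix

\textit{Proof of Lemma~\ref{lem:dim}.} We may assume $Y\ne\emptyset$.
Call a subset of $Y$ \emph{small} if its image under $\alpha$ has
diameter less than $1/3$. Fix $\mu\in m(Y)$. Each connected component
of the compact set $m^{-1}(\mu)$ is small, and so has a small open
neighborhood. In a compact metric space, a component is the
intersection of the open-and-closed sets that contain it. Hence each
component lies in a small set that is open and closed in $m^{-1}(\mu)$.
By compactness, $m^{-1}(\mu)$ is a finite disjoint union of small
compact sets. Enlarge these to pairwise disjoint small open subsets
of~$Y$. Since $Y$ is compact, their union contains $m^{-1}(V_\mu)$ for
some open neighborhood $V_\mu$ of~$\mu$.

The compact set $m(Y)\subset\real^K$ has covering dimension at
most~$K$~\cite{HW41}. That is, the cover $\{V_\mu\}$ has a finite open
refinement in which each point lies in at most $K+1$ members. Pull each
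member back by $m$ and split it along the disjoint small sets of one
$V_\mu$ that contains it. This gives a finite cover of $Y$ by nonempty
small open sets $U_j$, with each point in at most $K+1$ of them.

Choose $p_j\in U_j$ and a subordinate partition of unity $\psi_j$. The
map $\bar\alpha=\sum_j\psi_j\,\alpha(p_j)$ is within $1/3$ of $\alpha$
on~$Y$. Its image lies in finitely many simplices of dimension at most
$K<k$, so it misses some $u$ with $\|u\|<1/6$. By Tietze's theorem and
radial retraction, $\bar\alpha-u-\alpha$ extends to a continuous map
from $Z$ to the closed ball of radius $1/2$. Adding $\alpha$ to this
extension gives~$\tilde\alpha$. \hfill$\blacksquare$

\smallskip
\textit{Proof of Lemma~\ref{lem:index}.} Since $\DD$ is contractible,
the restriction to $\partial\DD$ of a family of self-maps of $S^M$
indexed by $\DD$ is homotopic to a family that does not depend on~$y$.
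By (I3), it suffices to show that the given linear family is not. If
$\FF=\real$, its two members have degrees $1$ and~$-1$. If
$\FF=\cplx$, it is one full turn of a coordinate plane, which generates
$\pi_1(SO(M))\cong\mathbb{Z}/2$. Regarding rotations as self-maps of
$S^M$ that fix $\infty$ induces the homomorphism
$J:\pi_1(SO(M))\to\pi_{M+1}(S^M)$, which is an isomorphism for
$M\ge3$~\cite{GW42}. So this loop of self-maps is not contractible.
\hfill$\blacksquare$

\smallskip
\textit{Proof of Lemma~\ref{lem:stable}.} (a) Since $F$ is continuous
and solutions are unique, the solution $\varphi_t(\theta,\xi)$ is
jointly continuous for $t\ge0$ and $\theta\in\CC$. Let $Q$ be the
closed ball of radius~$R_0$. By (S1) and continuity, for each compact
$S\subset\CC\times\real^D$ there is $T_S$ such that every trajectory
from $S$ is in $Q$ at some time in $[1,T_S]$.

Take first $S=\CC\times Q$. A trajectory from $Q$ returns to $Q$
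repeatedly, at intervals of length between $1$ and $T_S$. It therefore
stays in the image of $[0,T_S]\times S$ under $\varphi$, which is
compact. Choose $R$ larger than all norms in this image. Every constant
or periodic trajectory meets $Q$, and so lies in $\|\xi\|<R$.

Next take $S=\CC\times\{\|\xi\|=R\}$ and $T=T_S$, so that
$\|\varphi_T\|<R$ on~$S$. The maps
\begin{align*}
  \frac{\xi-\varphi_t}{t}=-\frac1t\int_0^tF(\theta,\varphi_s)\,ds,
  \qquad0<t\le T,
\end{align*}
extend continuously to $-F$ at $t=0$. They have no zero on $S$, because
$S$ contains no equilibrium or periodic point. Follow this homotopy by
$(\xi-s\varphi_T)/T$, with $s$ decreasing from $1$ to $0$, and then by
a positive rescaling.

(b) Apply (a) to a single $\theta\in\CC$. The map $-F(\theta,\cdot)$
has degree one on some ball, and so does $-F(\theta',\cdot)$ for
$\theta'$ near~$\theta$. The unique equilibrium for each such
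$\theta'\in\CC$ lies in this ball. The equilibrium is thus a locally
bounded function on $\CC$ with closed graph, hence continuous. It is
bounded on compact subsets of $\CC$, which gives (S1).
\hfill$\blacksquare$

\end{document}
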